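# Learning Near-Greedy Set-Valued Policies in MDPs with Cycles: A Sharp Threshold at 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

A near-greedy set-valued policy offers a clinician every action whose value is within a margin $\zeta$ of optimal, assuming the worst later choices that the policy allows. Such policies were known to be learnable in acyclic Markov decision processes (MDPs). With cycles, they may not exist, and the known algorithm can oscillate. We determine exactly how far the requirement must be relaxed for memoryless policies to be found efficiently. We give a temporal difference algorithm that converges on every finite discounted MDP with non-negative rewards, under the usual conditions for Q-learning. Its limit randomizes between two menus per state, is $\zeta$-optimal, and always offers every near-greedy action. Any other action it offers retains a fraction $\beta$ of the optimal value, for any chosen $\beta<(1-\zeta)^{3/2}$. The exponent is sharp: for every discount factor $\gamma\ge 1/2$, the problem is PPAD-complete when $(1-\zeta)^{3/2}<\beta<1-\zeta$. Without randomization, the threshold moves from a margin of about $3\zeta/2$ to exactly $\zeta/(1-\gamma)$, below which deciding existence is NP-complete.

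## 1. Introduction

When several treatments give nearly the same chance of survival, a decision support system should show all of them. The clinician can then weigh side effects, cost and the patient's wishes. The difficulty is that the value of a treatment depends on which alternatives will be shown later, since small losses accumulate.

Tang et al. (2020) addressed this with the *near-greedy* set-valued policy (SVP). It offers an action exactly when the action is near-optimal under the policy's own worst-case future. They proved that this policy exists, and that a temporal difference (TD) algorithm learns it, when the MDP is a directed acyclic graph (DAG). Patients, however, relapse and revisit states. For MDPs with cycles, Tang et al. gave an example with no near-greedy SVP, and they observed non-convergence in experiments.

We ask what can be learned in general MDPs. We keep the requirement that every action within margin $\zeta$ be offered. We allow somewhat worse actions to appear too, and ask how much worse they must be allowed to be. Our contributions are:

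- a TD algorithm that converges on all MDPs with non-negative rewards, preserves $\zeta$-optimality, and widens the margin for individual actions by a factor of about $3/2$, whatever the horizon (Theorem 2);
- a matching lower bound, with the exact boundary between polynomial time and PPAD-completeness for every discount factor and margin (Theorem 1);
- a finite-sample guarantee at the $3/2$ threshold, nearly linear in the number of state-action pairs (Theorem 3); and
- the exact boundary for deterministic SVPs, where the factor is $1/(1-\gamma)$. In particular, solvability of the original near-greedy equation is NP-complete (Theorem 4).

The sepsis study of Tang et al. uses $\gamma=0.99$ and $\zeta=0.05$. At these parameters, our policies lose at most $5\%$ in the worst case, offer every action that loses at most $5\%$, and offer none that loses more than $7.5\%$. Replacing $7.5\%$ by $7.4\%$ makes the problem PPAD-complete.

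## 2. Background

We consider finite MDPs $(\mathcal S,\mathcal A,\mathcal P,\mathcal R,\gamma)$ with $\gamma\in(0,1)$ and non-negative rewards of mean $r(s,a)$. We write $v=V^*$ and $\alpha=1-\zeta\in(0,1)$. Norms are sup-norms. For $W:\mathcal S\to\mathbb R$, let
$$(\mathsf BW)(s,a)=r(s,a)+\gamma\,\mathbb E_{s'|s,a}W(s').$$
In complexity statements, the discount factor and thresholds are fixed rationals. The input is an MDP with rational data, and policies are listed explicitly.

### 2.1 Set-Valued Policies

**Definition 1.** A *randomized SVP* $\pi$ assigns to each state a distribution over non-empty subsets of $\mathcal A$, called *menus*. It is *deterministic* if each state has a single menu.

At each visit, a menu is drawn afresh and the clinician chooses from it. Fard and Pineau (2011) introduced deterministic SVPs and sought large near-optimal ones by integer programming and search. Song and Marrero (2026) extend that objective to uncertain models. Randomized menus are the randomized multi-strategies of Dräger et al. (2015). These works take a model or family of models as input. They may also withhold an action that is near-optimal in the current state to protect the guarantee at another state. The near-greedy requirement forbids this.

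### 2.2 Worst-Case Value Functions

**Definition 2.** The worst-case values of $\pi$ are the solution of
$$V^\pi(s)=\mathbb E_{M\sim\pi(s)}\min_{a\in M}Q^\pi(s,a),\qquad Q^\pi=\mathsf BV^\pi.$$
The policy is *$\zeta$-optimal* if $V^\pi\ge\alpha v$.

These equations define a monotone $\gamma$-contraction, so the solution is unique and $0\le Q^\pi\le Q^*$. The value is an expectation over transitions and menus, and a worst case over the clinician's choices.

### 2.3 Near-Greedy SVPs with Two Thresholds

Tang et al. (2020) seek a deterministic solution of
$$\pi(s)=\{a:Q^\pi(s,a)\ge\alpha v(s)\}.\tag{1}$$
We give the two inclusions in (1) separate thresholds.

**Definition 3.** For $0<\beta\le\alpha$, a policy $\pi$ is *$(\alpha,\beta)$-near-greedy* if, for all $(s,a)$:

1. if $Q^\pi(s,a)\ge\alpha v(s)$, then $a$ is offered at $s$ with probability one;
2. if $Q^\pi(s,a)<\beta v(s)$, then $a$ is never offered at $s$.

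For deterministic policies, $\beta=\alpha$ recovers (1).

*Remark.* Our randomized policies will also be $\zeta$-optimal, so the overall guarantee is not relaxed. Since $Q^\pi\ge\mathsf B(\alpha v)$, they always offer the conservative set $\{a:\mathsf B(\alpha v)(s,a)\ge\alpha v(s)\}$ of Fard and Pineau. They are also maximal: adding any other action to all menus at $s$ would push $V^\pi(s)$ below $\alpha v(s)$.

## 3. Methods

We first describe a backup whose fixed point is stable under changes to the menus. We then use it for TD learning and state the guarantees.

### 3.1 Constructing SVPs from Floors

Give each pair a *floor* $\lambda(s,a)\in(0,1]$. For a baseline $\hat v\ge0$, equal to $v$ unless stated otherwise, define
$$(F_\lambda q)(s)=\min\Big\{\hat v(s),\ \min_a\max\{q(s,a),\ \lambda(s,a)\hat v(s)\}\Big\}.\tag{2}$$
A floor of $1$ removes the action from the worst case. A floor of $\alpha$ lets it lower the state's value as far as $\zeta$-optimality permits. We use the geometric midpoint $\sqrt\alpha$ for undecided actions.

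The backup is monotone in $q$ and $\lambda$, and non-expansive in $q$ and $\hat v$. Hence $\mathsf BF_\lambda$ has a unique fixed point $Q_\lambda$. If all floors are at least $f$, then $f\hat v\le F_\lambda q\le\hat v$. For $\hat v=v$ and an optimal action $a^*$, this gives
$$Q_\lambda\le Q^*,\qquad Q_\lambda(s,a^*)\ge fv(s).\tag{3}$$

The next lemma is why the horizon does not enter our threshold.

**Lemma 1 (Stability).** *If $c\ge1$ and $\lambda'\le c\lambda$ entrywise, then $Q_{\lambda'}\le cQ_\lambda$.*

*Proof.* By (2), $F_{\lambda'}(cq)\le cF_\lambda q$. Since $r\ge0$, also $\mathsf B(cW)\le c\,\mathsf BW$. Therefore $\mathsf BF_{\lambda'}(cQ_\lambda)\le cQ_\lambda$. By monotonicity, the iterates of $\mathsf BF_{\lambda'}$ decrease from $cQ_\lambda$ to $Q_{\lambda'}$. ∎

Suppose that all floors start at $\sqrt\alpha$ and each moves at most once, to $\alpha$ or to $1$. By Lemma 1, all later moves together change a Q-value by a factor of at most $\alpha^{-1/2}$. An action admitted at value $\alpha v$ therefore stays at or above $\alpha^{3/2}v$. An action rejected below $\alpha^{3/2}v$ stays below $\alpha v$. No decision has to be reversed.

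**Reading out a policy.** Take floors in $[\alpha,1]$, a table $q$, and a designated action $\hat a(s)$ at each state. Define
$$C(s)=\{\hat a(s)\}\cup\{a:\lambda(s,a)=\alpha,\ q(s,a)\ge\alpha\hat v(s)\},\qquad D(s)=C(s)\cup\{a:\lambda(s,a)<1\}.$$
The *read-out* mixes $C(s)$ and $D(s)$ so that the expected minimum of $q(s,\cdot)$ over the menu is as close as possible to $F_\lambda q(s)$.

**Lemma 2 (Read-out).** *Suppose that $\|q-\mathsf BF_\lambda q\|\le e$, and that at every state $\lambda(s,\hat a(s))=\alpha$ and $\alpha\hat v(s)-e\le q(s,\hat a(s))\le\hat v(s)+e$. Then the read-out $\pi$ satisfies*
$$\|Q^\pi-q\|\le\frac{2e}{1-\gamma},\qquad V^\pi\ge\alpha\hat v-\frac{3e}{1-\gamma}.$$

*Proof.* Fix $s$. For $a\in C$, the term of $a$ in (2) is at most $q(s,a)+e$. For $a\in D$, it is at least $q(s,a)$. All remaining terms are at least $\hat v(s)\ge q(s,\hat a(s))-e$. Hence
$$\min_{D}q(s,\cdot)-e\le F_\lambda q(s)\le\min_{C}q(s,\cdot)+e,$$
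so the mixture matches $F_\lambda q(s)$ within $e$. The evaluation operator of $\pi$ thus moves $q$ by at most $2e$, which gives the first bound. The second follows from $F_\lambda q\ge\alpha\hat v$. ∎

Call floors in $[\alpha,1]$ *consistent* if, for all pairs,
$$\lambda(s,a)>\alpha\Rightarrow Q_\lambda(s,a)<\alpha v(s),\qquad \lambda(s,a)<1\Rightarrow Q_\lambda(s,a)\ge\beta v(s).\tag{4}$$

**Corollary 1.** *If $\lambda$ is consistent, the read-out of $Q_\lambda$ with $\hat a=a^*$ is $(\alpha,\beta)$-near-greedy and $\zeta$-optimal, and $Q^\pi=Q_\lambda$.*

*Proof.* By (3) and (4), optimal actions have floor $\alpha$. Lemma 2 applies with $e=0$, and (4) gives Definition 3. ∎

### 3.2 Learning Near-Greedy SVPs

A learner can make wrong decisions from noisy estimates. Algorithm 1 therefore reviews its floors at growing intervals and resets them if it finds a contradiction. It stores one floor per Q-value and builds no transition model.

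Let $\eta_t$ be the step size. A *sweep* ends as soon as every pair has accumulated total step size at least $1$ since the previous sweep ended.

---

**Algorithm 1: TD learning with floors**

**Input:** baselines $v_t$ estimating $V^*$, and thresholds $\beta<\beta'<\alpha'<\alpha$ with $\beta'<\alpha'\sqrt\alpha$.

**Initialize** $Q\equiv0$ and $\lambda\equiv\sqrt\alpha$.

**For** stage $k=1,2,\dots$:

1. For $k$ sweeps, on each observed transition $(s,a,R,s')$, use baseline $v_t$ in the update
$$Q(s,a)\gets Q(s,a)+\eta_t\big[R+\gamma(F_\lambda Q)(s')-Q(s,a)\big].$$
2. **Review.** If some pair has $\lambda=\alpha$ and $Q<\beta'v_t$, or has $\lambda=1$ and $Q>\alpha'v_t$, reset all floors to $\sqrt\alpha$.
3. Otherwise, for each pair with $\lambda=\sqrt\alpha$, set $\lambda\gets\alpha$ if $Q\ge\alpha'v_t$, and set $\lambda\gets1$ if $Q<\beta'v_t$.

---

Suitable $\alpha',\beta'$ exist whenever $\beta<\alpha^{3/2}$. The current policy $\pi_t$ is the read-out of $Q_t$ with $\hat a(s)\in\arg\max_aQ_t(s,a)$.

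We require the baselines to be non-negative and uniformly bounded, to vanish wherever $V^*$ does, and to converge almost surely to $V^*$. One may take $v_t=V^*$, as Tang et al. do. With bounded rewards, one may instead run Q-learning from zero on the same data (Watkins and Dayan, 1992).

### 3.3 Theoretical Analysis

We begin with the exact threshold for planning. Let
$$\beta^*=\max\{\alpha^{3/2},\ \alpha-\gamma(1-\alpha)\}.$$
Since $\alpha^{3/2}\ge1-\frac32\zeta$, we have $\beta^*=\alpha^{3/2}$ whenever $\gamma\ge1/2$.

**Theorem 1.** *Fix $\gamma$ and $0<\beta<\alpha<1$.*

*(a) If $\beta\le\beta^*$, a $\zeta$-optimal $(\alpha,\beta)$-near-greedy randomized SVP can be found in polynomial time.*

*(b) If $\beta>\beta^*$, such a policy exists, but finding one is PPAD-complete. Hardness holds with two actions per state, even without requiring $\zeta$-optimality.*

The second term of $\beta^*$, and the deterministic case below, use the following lemma.

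**Lemma 3.** *Suppose that $\beta\le f\le\alpha$ and $\gamma(1-f)\le\alpha-\beta$. In polynomial time one can find floors in $\{f,1\}$ such that $Q_\lambda\ge\beta v$ where $\lambda=f$, and $Q_\lambda<\alpha v$ where $\lambda=1$.*

*Proof.* For rational floors, $Q_\lambda$ is computable exactly in polynomial time. Indeed, selecting the active terms in (2) gives a nonsingular linear system, so $Q_\lambda$ has polynomial bit length. As $\gamma$ is fixed, value iteration and continued-fraction rounding recover it.

Process the states in non-increasing order of $v$. On reaching $s$, complete the partial table of floors with $f$ to get $\lambda^-$, and with $1$ to get $\lambda^+$. Let $W^\pm=F_{\lambda^\pm}Q_{\lambda^\pm}$ and $m=\|W^+-W^-\|$. The difference is at most $\gamma m$ at processed states, and at most $(1-f)v(s)$ at the others. Thus $m\le(1-f)v(s)$, and
$$\|Q_{\lambda^+}-Q_{\lambda^-}\|\le\gamma(1-f)v(s)\le(\alpha-\beta)v(s).$$
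Set $\lambda(s,a)=f$ if $Q_{\lambda^-}(s,a)\ge\beta v(s)$. Otherwise set it to $1$, in which case $Q_{\lambda^+}(s,a)<\alpha v(s)$. The final floors lie between $\lambda^-$ and $\lambda^+$, so monotonicity gives the claim. ∎

*Proof of Theorem 1(a).* By Corollary 1, it suffices to find consistent floors. If $\beta\le\alpha-\gamma(1-\alpha)$, use Lemma 3 with $f=\alpha$.

Now let $\beta\le\alpha^{3/2}$. Raising $\beta$ strengthens the requirement, so assume $\beta>\alpha^2$. The rational number $\mu=\beta/\alpha$ lies in $(\alpha,1)$, and both $1/\mu$ and $\mu/\alpha$ are at most $\alpha/\beta$.

Start with $\lambda\equiv\mu$. While some pair with floor $\mu$ has $Q_\lambda\ge\alpha v$ or $Q_\lambda<\beta v$, change its floor to $\alpha$ or $1$, respectively, and recompute $Q_\lambda$. There are at most $|\mathcal S||\mathcal A|$ changes.

By Lemma 1, the final Q-values are within a factor $\alpha/\beta$ of those at any earlier time. So pairs with floor $\alpha$ end with $Q_\lambda\ge\beta v$, and pairs with floor $1$ end with $Q_\lambda<\alpha v$. Pairs still at $\mu$ satisfy both inequalities by the stopping rule. This is (4). ∎

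Part (b) is proved in Appendix A by a reduction from the Pure-Circuit problem of Deligkas et al. (2022). Their tight results for two-action polymatrix games follow a related pattern, matching such a reduction with an algorithm that leaves undecided variables at a midpoint.

Our main learning result reaches every $\beta<\alpha^{3/2}$ without a model (proof in Appendix B).

**Theorem 2.** *Let $0<\beta<\alpha^{3/2}$. Suppose that rewards have bounded variance, and that the updated pair, the step size $\eta_t\in[0,1]$ and the baseline are determined by the past. Suppose also that, almost surely, the step sizes at each pair satisfy $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Then on every MDP, almost surely:*

*(a) the floors of Algorithm 1 change finitely often, and $Q_t\to Q^\pi$ for a $\zeta$-optimal $(\alpha,\beta)$-near-greedy policy $\pi$;*

*(b) $Q^{\pi_t}\to Q^\pi$, and for each $\varepsilon\in(0,\zeta)$, eventually $\pi_t$ is $(\alpha+\varepsilon,\beta)$-near-greedy and $V^{\pi_t}\ge(\alpha-\varepsilon)v$.*

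A batched variant has a finite-sample guarantee (Appendix C). Here we scale rewards so that values lie in $[0,1]$.

**Theorem 3.** *Let $\zeta\le1/2$, let rewards lie in $[0,1-\gamma]$, and let $\varepsilon,\delta\in(0,1)$. Given only a generative model, an algorithm uses*
$$O\!\left(\frac{|\mathcal S||\mathcal A|}{(1-\gamma)^3\varepsilon^3}\log\frac{2|\mathcal S||\mathcal A|}{(1-\gamma)\varepsilon\delta}\right)$$
*samples and polynomially many arithmetic operations. With probability at least $1-\delta$, its output $\pi$ satisfies $V^\pi\ge\alpha v-\varepsilon$, always offers every action with $Q^\pi\ge\alpha v+\varepsilon$, and never offers one with $Q^\pi<\alpha^{3/2}v-\varepsilon$.*

No polynomial-time learner can replace $\alpha^{3/2}$ here by a constant $\beta>\beta^*$, unless PPAD has randomized polynomial-time algorithms (Appendix A.3).

Finally, randomization is necessary for a threshold independent of the horizon (Appendix D).

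**Theorem 4.** *Fix $\gamma$ and $0<\beta\le\alpha<1$. If $1-\beta\ge\zeta/(1-\gamma)$, a deterministic $(\alpha,\beta)$-near-greedy SVP always exists and can be found in polynomial time. Otherwise, deciding whether one exists is NP-complete. In particular, deciding whether (1) has a solution is NP-complete for all fixed $\gamma,\zeta\in(0,1)$.*

## 4. Conclusion

In any finite discounted MDP with non-negative rewards, one can learn a near-optimal policy that offers every near-greedy action. The cost is that menus are randomized and may contain actions with up to about $3/2$ times the intended loss. For $\gamma\ge1/2$, reducing this cost is PPAD-hard.

These results concern memoryless policies in tabular MDPs, and the lower bounds are worst-case. On a DAG, the algorithm of Tang et al. solves (1) exactly, whereas ours may use the wider margin. We have not evaluated Algorithm 1 on clinical data, and we do not claim that the dependence on $\varepsilon$ and $1-\gamma$ in Theorem 3 is optimal.

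## A. PPAD-Completeness Above the Threshold

### A.1 Existence and Membership

Consider a self-map of a rational box, given by a circuit of additions, minima, maxima, rational constants and multiplications by rational constants. Finding an exact rational fixed point of such a map is in PPAD (Etessami and Yannakakis, 2010).

For a table $q$, let $\lambda_q(s,a)$ be the projection onto $[\alpha,1]$ of
$$\alpha+\frac{1-\alpha}{\alpha-\beta}\Big(\alpha-\frac{q(s,a)}{v(s)}\Big),$$
with $\lambda_q(s,a)=\alpha$ if $v(s)=0$. After computing $v$ by linear programming, the map $W\mapsto F_{\lambda_{\mathsf BW}}(\mathsf BW)$ is such a circuit on the box $\alpha v\le W\le v$. At a fixed point, $\lambda=\lambda_{\mathsf BW}$ satisfies $Q_\lambda=\mathsf BW$, and hence (4). Corollary 1 gives the policy.

### A.2 Hardness

A Pure-Circuit instance consists of nodes and gates, with each node the output of exactly one gate. Cycles are allowed. A solution assigns $0$, $1$ or $\bot$ to each node, subject to the following rules.

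- **NOR** has two inputs and one output. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- **PURIFY** has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

Let $\beta^*<\beta<\alpha$ and $\theta=\beta/\alpha$. Since $\beta^2>\alpha^3$,
$$\alpha<\alpha^2/\beta<\theta<1.$$
Since $\beta>\alpha^2$ and $\beta>\alpha-\gamma(1-\alpha)$, we can fix a rational $\kappa$ with
$$\frac{\alpha-\beta}{1-\alpha}<\kappa<\min\{\gamma,\alpha\}.$$

The MDP has an absorbing terminal state with zero reward, which receives all unspecified transition probability. Every other state $g$ has a *scale* $w_g>0$, which will equal $v(g)$. For an $(\alpha,\beta)$-near-greedy policy $\pi$, let $x(g)=V^\pi(g)/w_g\le1$.

**Gate states.** A gate state $g$ has an input state $u$ and parameters $c,k\ge0$, with $c+k\le1$ and $kw_g\le\gamma w_u$. Its first action pays $w_g$ and terminates. Its second pays $cw_g$ and moves to $u$ with probability $kw_g/(\gamma w_u)$.

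The first action is always offered. The second has $Q^\pi/w_g=y:=c+kx(u)$. Therefore
$$y\ge\alpha\Rightarrow x(g)=y,\qquad y<\beta\Rightarrow x(g)=1.\tag{5}$$
We use three types of gate state, whose behavior follows from (5).

| Type | $(c,k)$ | High input | Low input |
|---|---|---|---|
| $N$ | $(0,\alpha)$ | $x(u)=1\Rightarrow x(g)=\alpha$ | $x(u)<\theta\Rightarrow x(g)=1$ |
| $T$ | $(0,\alpha^2/\beta)$ | $x(u)\ge\theta\Rightarrow x(g)\le\alpha^2/\beta<\theta$ | $x(u)=\alpha\Rightarrow x(g)=1$ |
| $A$ | $(\alpha-\kappa,\kappa)$ | $x(u)=1\Rightarrow x(g)=\alpha$ | $x(u)=\alpha\Rightarrow x(g)=1$ |

For states $u,u'$ of scale $1$, we also use a state $M(u,u')$ of scale $\gamma$. Its two actions pay nothing and move to $u$ and $u'$, respectively. If $x(u)=x(u')=1$, then $x(M)=1$. If either equals $\alpha$, the corresponding action is always offered, so $x(M)\le\alpha<\theta$.

**Simulating the circuit.** Each node is represented by a state of scale $1$. Decode $x=1$ as $0$, decode $x=\alpha$ as $1$, and decode anything else as $\bot$. In the following compositions, the inner state has scale $\gamma$ and the outer state has scale $\gamma^2$. These scales are admissible because $k\le1$.

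For NOR, use $N(M(u,u'))$. Its value $x$ is $\alpha$ if both inputs have $x=1$, and is $1$ if either has $x=\alpha$, as required.

For PURIFY, use $N(N(u))$ and $N(T(u))$. By the table, both copy $x(u)$ when $x(u)\in\{\alpha,1\}$. If $x(u)<\theta$, the first has $x=\alpha$. If $x(u)\ge\theta$, the second has $x=1$. So at least one output is always a bit.

**Restoring the scale.** After each outer state, append $2m$ gates of type $A$, with scales
$$w_j=\min\{1,\gamma^2(\gamma/\kappa)^j\},\qquad j=1,\dots,2m.$$
With $w_0=\gamma^2$, these satisfy $\kappa w_j\le\gamma w_{j-1}$. Since $\kappa<\gamma$, a constant $m$ gives $w_{2m}=1$. The last state of the chain represents the output node. An even number of $A$ gates preserves both $x=\alpha$ and $x=1$.

The scales satisfy the Bellman optimality equation, so they do equal $v$. The MDP has linear size. Given any $(\alpha,\beta)$-near-greedy policy, we can compute its values in polynomial time and decode a solution of the circuit. This proves Theorem 1(b). ∎

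### A.3 Robustness to Additive Error

The hard region of parameters is open. Fix $(\alpha,\beta)$ in it, and build the instance for $(\alpha+\tau,\beta-\tau)$, where the constant $\tau>0$ keeps this pair in the region. Multiply all rewards by $1-\gamma$, so that non-terminal states have $v\ge(1-\gamma)\gamma^2$.

A policy that meets the thresholds $\alpha,\beta$ up to additive error $\varepsilon=\tau(1-\gamma)\gamma^2$ satisfies Definition 3 for $(\alpha+\tau,\beta-\tau)$ at every non-terminal state. It therefore solves the circuit. The MDP can be simulated efficiently, so a polynomial-time learner would give a randomized polynomial-time algorithm for Pure-Circuit.

## B. Convergence of Algorithm 1

Throughout this section, $Q_\lambda$ is defined with the true baseline $v$.

**Step 1: estimates at reviews become accurate.** Let $\eta_t(z)=\eta_t$ if pair $z$ is updated at time $t$, and $0$ otherwise. Let $G_t=\mathsf BF_{\lambda_t}Q_t$, computed with baseline $v_t$. Then
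$$Q_{t+1}(z)=(1-\eta_t(z))Q_t(z)+\eta_t(z)\big(G_t(z)+\xi_t\big),$$
where $\xi_t$ is a martingale difference. Its conditional variance is bounded because $0\le F_{\lambda_t}Q_t\le v_t$.

Define $N_0=0$ and $N_{t+1}(z)=(1-\eta_t(z))N_t(z)+\eta_t(z)\xi_t$. With such noise and step sizes, this recursion tends to $0$ almost surely (Bertsekas and Tsitsiklis, 1996, Chapter 4). Fix a sample path on which this and the assumed almost sure conditions hold.

The table $Y_t=Q_t-N_t$ follows the noiseless recursion, so it is bounded by a constant. Consider an interval starting at time $\tau$ on which the floors equal $\lambda$. Set
$$b=\frac{\gamma}{1-\gamma}\sup_{t\ge\tau}\big(\|N_t\|+\|v_t-v\|\big),\qquad E_t=(\|Y_t-Q_\lambda\|-b)_+.$$
Non-expansiveness gives $\|G_t-Q_\lambda\|\le b+\gamma E_t$. Hence $e_t(z)=(|Y_t(z)-Q_\lambda(z)|-b)_+$ satisfies
$$e_{t+1}(z)\le(1-\eta_t(z))e_t(z)+\eta_t(z)\gamma E_t.$$
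So $E_t$ is non-increasing. Over a sweep, $\prod_t(1-\eta_t(z))\le1/2$ for every $z$, and thus $E_t$ shrinks by a factor of at most $(1+\gamma)/2$.

Stage $k$ contains $k$ sweeps, and $b\to0$ as $\tau\to\infty$. Let $\lambda^k$ be the floors during stage $k$. At review $k$, we obtain
$$\varepsilon_k:=\max\{\|Q_t-Q_{\lambda^k}\|,\ \|v_t-v\|\}\longrightarrow0.$$

**Step 2: resets stop.** If $v(s)=0$, all rewards at $s$ are zero and all its successors have value zero. So $Q_t(s,\cdot)=v_t(s)=0$ throughout. Such a state never causes a reset, and any review without a reset leaves its floors at $\alpha$.

Now let $v(s)>0$. Suppose that the floor of $(s,a)$ is decided at review $j$, and that no reset occurs between then and review $k>j$. The tables $\lambda^j$ and $\lambda^k$ are within a factor $\alpha^{-1/2}$ of each other. By Lemma 1, at review $k$,
$$\begin{aligned}
\lambda(s,a)=\alpha&\ \Rightarrow\ Q_t(s,a)\ge\sqrt\alpha\,\big(\alpha'v(s)-2\varepsilon_j\big)-\varepsilon_k,\\
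\lambda(s,a)=1&\ \Rightarrow\ Q_t(s,a)\le\big(\beta'v(s)+2\varepsilon_j\big)/\sqrt\alpha+\varepsilon_k.
\end{aligned}$$
Since $\beta'<\alpha'\sqrt\alpha$, there is a $J$ such that no decision made after review $J$ causes a reset. A reset erases all earlier decisions, so at most one reset occurs after $J$. Between resets, each floor changes at most once. The floors are therefore eventually equal to some $\lambda$.

**Step 3: the limit.** Step 1, applied with arbitrarily large $\tau$, gives $Q_t\to Q_\lambda$. Late reviews change nothing. Passing to the limit in their tests gives
$$\lambda>\alpha\Rightarrow Q_\lambda\le\alpha'v,\qquad\lambda<1\Rightarrow Q_\lambda\ge\beta'v.\tag{6}$$
All floors equal $\alpha$ where $v=0$, so $\lambda$ is consistent. Corollary 1 proves (a).

By (3) and (6), the greedy actions of $Q_t$ eventually have floor $\alpha$. Lemma 2 then applies to $\pi_t$ with $e\to0$. Thus $Q^{\pi_t}\to Q_\lambda$ and $V^{\pi_t}\ge\alpha v-o(1)$.

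Let $v(s)>0$ and let $t$ be large. An action with $Q^{\pi_t}\ge(\alpha+\varepsilon)v$ has $Q_t\ge\alpha v_t$, and has floor $\alpha$ by (6). It therefore lies in $C(s)$. Every offered action has floor below $1$, so (6) and $\beta'>\beta$ give $Q^{\pi_t}\ge\beta v$. Where $v(s)=0$, all actions are offered. This proves (b). ∎

## C. Finite-Sample Analysis

The floors may need $|\mathcal S||\mathcal A|$ adaptive changes. Resampling everything after each one would cost an extra factor of that size. Instead, we resample a pair only when one of its own estimates moves. This combines monotone updates, as in Delayed Q-learning (Strehl et al., 2006), with the sketch-switching argument of Ben-Eliezer et al. (2020).

Set $\beta=\alpha^{3/2}$, $h=(1-\gamma)\varepsilon/18$ and $d=3h/(1-\gamma)=\varepsilon/6$.

**Trackers.** An *increasing tracker* has a table $q$, initially $0$, and an associated function $W:\mathcal S\to[0,1]$ that never decreases. Each pair holds a batch of $n$ samples $(R,s')$. The pair is *eligible* if its batch average of $R+\gamma W(s')$ exceeds $q(s,a)+2h$. *Firing* the pair raises $q(s,a)$ by $h$ and replaces its batch.

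A *decreasing tracker* is symmetric and starts at $1$. We always fire the first eligible pair in a fixed order. Since averages lie in $[0,1]$, each pair fires at most $1/h$ times per tracker.

Suppose that every average examined is within $h$ of $\mathsf BW$. Then an increasing tracker always has $q\le\mathsf BW$, and a decreasing tracker always has $q\ge\mathsf BW$. When no pair is eligible, the tracker is *at rest*, and
$$\|q-\mathsf BW\|\le3h.\tag{7}$$

**The algorithm.**

1. Run an increasing tracker with $W(s)=\max_aq(s,a)$ to rest. Let $\hat v=W$, and let $\hat a$ be greedy for $q$. Use the baseline $\hat v$ from now on.
2. Give each $(s,\hat a(s))$ floor $\alpha$, and all other pairs floor $\sqrt\alpha$. Let $\lambda^-$ and $\lambda^+$ replace the current undecided floors by $\alpha$ and $1$, respectively. Run an increasing tracker $\ell$ with $W=F_{\lambda^-}\ell$, and a decreasing tracker $u$ with $W=F_{\lambda^+}u$. Whenever both are at rest, examine each undecided pair. Set its floor to $\alpha$ if $\ell\ge\beta\hat v$, and otherwise set it to $1$ if $u<\alpha\hat v$. Stop when this changes no floor.
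3. With the final floors $\lambda$, run an increasing tracker with $W=F_\lambda q$ to rest. Return the read-out of $q$.

In phase 2, $\lambda^-$ only increases and $\lambda^+$ only decreases, as the trackers require.

**All averages are accurate.** Draw all $O(|\mathcal S||\mathcal A|/h)$ potential batches in advance. Fix one batch and condition on the others. Consider the modified run in which this batch is never eligible. That run is independent of the batch and visits $O(|\mathcal S||\mathcal A|/h)$ functions $W$.

The true run agrees with the modified run until the batch fires, at which point the batch is discarded. So every function tested on the batch belongs to this independent list. By Hoeffding's inequality and a union bound,
$$n=O\Big(h^{-2}\log\frac{|\mathcal S||\mathcal A|}{h\delta}\Big)$$
makes all examined averages accurate with probability at least $1-\delta$. This gives the stated sample count.

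**Correctness.** After phase 1,
$$(\mathsf B\hat v)(s,\hat a(s))\ge\hat v(s),\qquad(\mathsf B\hat v)(s,a)\le\hat v(s)+3h\quad\text{for all }a.\tag{8}$$
Hence $v-d\le\hat v\le v$.

At every rest in phase 2, (7) gives $\|\ell-Q_{\lambda^-}\|\le d$ and $\|u-Q_{\lambda^+}\|\le d$. We claim that the final floors satisfy
$$\lambda<1\Rightarrow Q_\lambda\ge\beta\hat v-d,\qquad\lambda>\alpha\Rightarrow Q_\lambda\le\alpha\hat v+2d.\tag{9}$$
For designated actions, (8) gives $Q_\lambda\ge\alpha\hat v$. For pairs decided during phase 2, use $\lambda^-\le\lambda\le\lambda^+$ at the time of the decision. For pairs left undecided, Lemma 1 and the stopping rule give
$$\sqrt\alpha\,(\alpha\hat v-d)\le\sqrt\alpha\,Q_{\lambda^+}\le Q_\lambda\le\frac{Q_{\lambda^-}}{\sqrt\alpha}\le\frac{\beta\hat v+d}{\sqrt\alpha}.$$
Since $\alpha\ge1/2$, this proves (9).

After phase 3, we have $\mathsf B(\alpha\hat v)-3h\le q\le\mathsf B\hat v$. By (7) and (8), Lemma 2 applies with $e=3h$. Thus
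$$\|Q^\pi-q\|\le2d,\qquad\|q-Q_\lambda\|\le d,\qquad V^\pi\ge\alpha v-4d.$$
Every offered action has $\lambda<1$, so $Q^\pi\ge\beta v-5d$ by (9). An action outside $C(s)$ has either $\lambda>\alpha$ or $q<\alpha\hat v$, and in both cases $Q^\pi\le\alpha v+5d$. As $5d<\varepsilon$, Theorem 3 follows. ∎

## D. The Threshold for Deterministic SVPs

The condition $1-\beta\ge\zeta/(1-\gamma)$ is equivalent to $\gamma(1-\beta)\le\alpha-\beta$.

**Tractable side.** Apply Lemma 3 with $f=\beta$, and let $\pi(s)=\{a:\lambda(s,a)=\beta\}$. By (3), the construction in Lemma 3 gives optimal actions floor $\beta$, so $\pi(s)$ is non-empty. On $\pi(s)$ we have $\beta v\le Q_\lambda\le v$. Hence $F_\lambda Q_\lambda(s)=\min_{a\in\pi(s)}Q_\lambda(s,a)$. So $Q^\pi=Q_\lambda$, and Definition 3 holds.

**Hard side.** The problem is in NP because a deterministic SVP can be evaluated by linear programming. We reduce from the NP-complete problem of two-coloring a 3-uniform hypergraph with no monochromatic edge (Lovász, 1973).

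Assume $\gamma(1-\beta)>\alpha-\beta$. Since $\beta>0$, we can fix a rational $\sigma$ with
$$\frac{\alpha-\beta}{1-\beta}<\sigma<\min\{\gamma,\alpha\}.$$
Then $b:=(1-\beta)(1-\sigma)$ lies in $(0,\zeta)$. Choose a rational $\kappa>0$ so small that, with $d=\kappa(1-\beta)$,
$$\sigma+3\kappa\le\min\{\gamma,\alpha\},\qquad 2d\le b,\qquad b+d\le\zeta.$$
Every non-terminal state will have $v=1$. Its first action pays $1$ and terminates, so it must be offered. We specify the second actions. Unspecified probability again goes to the terminal state.

*Vertices.* If $\beta<\alpha$, each vertex gets a state whose second action pays $\beta$ and terminates. It may be offered or withheld.

If $\beta=\alpha$, each vertex gets two gate states as in Appendix A.2, of scale $1$ and with parameters $(\alpha-\gamma\alpha,\gamma\alpha)$. Each is the input of the other, and the first represents the vertex. By (5), their values must be $(1,\alpha)$ or $(\alpha,1)$, and both possibilities satisfy Definition 3.

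In either case, the vertex has a value freely chosen from $\{1,\beta\}$. This is its color.

*Edges.* A test state for an edge has a parameter $\Delta\in[0,\zeta]$. Its second action pays $1-\Delta-\sigma-3\kappa\ge0$. It returns to the same state with probability $\sigma/\gamma$, and moves to each of the edge's three vertices with probability $\kappa/\gamma$.

Suppose that $j$ of these vertices have value $\beta$, and let $z=\Delta+jd$. If the action is withheld, its value is $1-z$, so withholding is permitted exactly when $z>\zeta$. If it is offered, its value is $1-z/(1-\sigma)$, so offering is permitted exactly when $z\le b$. The state thus has a permitted menu if and only if $z\notin(b,\zeta]$.

Give each edge two test states. The one with $\Delta=\zeta$ enforces $j\ge1$, and the one with $\Delta=b-2d$ enforces $j\le2$. A deterministic $(\alpha,\beta)$-near-greedy SVP therefore exists exactly when the hypergraph has a two-coloring with no monochromatic edge. This proves Theorem 4. ∎
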